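# Facility Location: Sublogarithmic-Round Approximation in Complete Bipartite Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how well non-metric facility location can be approximated in a given number of rounds when $m$ facilities and $n$ clients form a complete bipartite network with messages of $O(\log n)$ bits. As usual, $m$ is at most polynomial in $n$ and every cost fits into a message. For every $k\ge1$, constant or not, we give a randomized algorithm that runs in $O(k)$ rounds and, with high probability, achieves the ratio
$$\max\{(1+o(1))\ln n,\ \min(m,n)^{1/k}\}.$$
In earlier trade-offs, the exponent decreased only like $1/\sqrt k$. In particular, we reach the ratio $(1+o(1))\ln n$ in $O(\log n/\log\log n)$ rounds, whereas the best previous bound known to us for a ratio of $O(\log n)$ was $O(\log^2 n)$ rounds. Our technique simulates many greedy steps at once on a sampled instance and reweights the facilities that the sample has missed.

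**Categories and Subject Descriptors:** F.2.2 [Analysis of Algorithms and Problem Complexity]; C.2.4 [Distributed Systems]

**General Terms:** Algorithms, Theory

**Keywords:** facility location, distributed approximation, set cover, congested clique, random sampling

## 1. INTRODUCTION

Distributed approximation asks how good a solution a network can find within a given number of communication rounds. When the diameter is small, the obstacle is bandwidth: every part of the input is close by, but no node can receive more than a small fraction of it.

The *facility location* problem is a natural test case. We are given $m$ facilities with opening costs $f_i$ and $n$ clients with connection costs $c_{ij}$. We must open some facilities and assign every client to one of them at minimum total cost. When the facilities are caches or cluster heads, the input is spread over the network from the start. Costs such as delays or transmission energies need not obey the triangle inequality, so we consider the general, *non-metric* problem.

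Moscibroda and Wattenhofer [22] introduced the distributed version, in which facilities and clients form a complete bipartite network with messages of $O(\log n)$ bits. In $O(k)$ rounds they obtain the ratio $O(\sqrt k\,(m\rho)^{1/\sqrt k}\log(m+n))$, where $\rho$ depends on the costs and can be replaced by $n$. Pandit and Pemmaraju [24] obtained $O((mn)^{5/\sqrt k}\log n)$, which becomes $O(\log n)$ after $O(\log^2(mn))$ rounds. Berns, Hegeman and Pemmaraju [5] raised the question of reaching $O(\log n)$ in a sublogarithmic number of rounds.

In this paper, we improve the entire trade-off and answer this question. We work in the model of [22], where $m\le n^{O(1)}$ and every cost fits into a message. For every $k\ge 1$, our algorithm takes $O(k)$ rounds and with high probability achieves the ratio
$$\max\left\{\ln n+O(\log^{12/13}n),\ \min(m,n)^{1/k}\right\}$$
relative to the optimum of the LP relaxation (Theorem 7.2). The exponent drops from $1/\sqrt k$ to $1/k$, the base becomes $\min(m,n)$, and the logarithm is no longer a multiplicative factor. After $O(\log n/\log\log n)$ rounds, the ratio is $(1+o(1))\ln n$. All local computations take polynomial time, and under this restriction the leading constant is optimal unless $NP\subseteq BPP$ [11].

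The algorithm follows the greedy rule, which opens facilities that save much connection cost per unit of opening cost. Our first procedure lowers the largest such ratio by a factor $B$ in a constant number of rounds. It handles all scales of opening costs together, by describing expensive facilities at a coarser resolution than cheap ones. However, it loses a power of $B$ in the approximation. Our second procedure removes this loss by running a nearly exact greedy process on a sparse random sample of the facilities. The sample may miss facilities of the optimal solution, but after each miss we raise their sampling probability sharply. Each of them is then missed so rarely that the loss becomes an additive term of lower order.

Section 2 reviews earlier work and Section 3 fixes the model. Sections 4 and 5 describe and analyze the first procedure, and Section 6 adds the second. Section 7 removes two simplifying assumptions and proves the main theorem. Section 8 gives consequences for covering problems, and Section 9 lists open questions.

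## 2. RELATED WORK

In the centralized setting, the greedy algorithm has a logarithmic ratio for non-metric facility location [18], and a ratio of $(1-\varepsilon)\ln n$ is NP-hard already for set cover [11]. Viewing savings in connection cost as a submodular function goes back to Cornuéjols, Fisher and Nemhauser [9]. Our potential function follows the standard analysis of greedy covering [25].

For the distributed non-metric problem, the best trade-offs we know of are those of [22, 24]. Most other work concerns the *metric* case, where constant ratios are possible in logarithmic [23] and even sublogarithmic time [5, 17]. These algorithms depend on the triangle inequality.

The closest recent results concern set cover in massively parallel computation. Ji and Pemmaraju [19] obtain the ratio $O(\log n)$ in $\tilde O(\log(m+n))$ rounds with linear memory per machine. For unweighted sets of size at most $\Delta$, Dhulipala, Dinitz, Łącki and Mitrović [10] obtain $(1+\varepsilon)H_\Delta$ in $O(\log\Delta)$ rounds with $\tilde O(m+n)$ memory per machine. Harvey, Liaw and Liu [16] treat weighted sets in a logarithmic number of rounds, with memory superlinear in $n$. None of these bounds is sublogarithmic in general, and none covers connection costs. On the other hand, the bounds of [10] are better than ours for small $\Delta$ and use less total communication on sparse inputs. Ratios of the form $n^{1/k}$ are also known for streaming set cover with $k$ passes [7]; see [2] for recent work on pass complexity. A pass, unlike a round, may process the sets one after another.

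We use several known ideas. Selecting sets with gradually increasing probabilities comes from [4, 10], and Lemma 5.3 is a weighted, error-tolerant variant of the sampling analysis in [10]. Estimating coverage from sampled elements is used in [3, 14, 15]. Solving a sample centrally and then treating the survivors is the sample-and-prune method of [20]. Raising the weight of whatever a sample has missed is due to Clarkson [8], and our use of it is inspired by Assadi's matching algorithm [1]. Simulating a sparsified local process by collecting neighborhoods follows [13], and our constant-round collection adapts a technique of Bui et al. [6].

## 3. MODEL

The network is the complete bipartite graph on a set $F$ of $m$ facilities and a set $C$ of $n$ clients, with $m\le n^{O(1)}$. In each synchronous round, a node may send a separate *word* of $O(\log n)$ bits over each of its links. Identifiers and costs fit into a word. Facility $i$ knows $f_i\ge0$, and both $i$ and $j$ know $c_{ij}\ge 0$. Connection costs may be infinite, provided that every client has a finite one. Nodes have private coins of arbitrary bias.

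*With high probability* (w.h.p.) means with probability at least $1-n^{-c}$, for any fixed $c$. We assume that $n$ exceeds a suitable constant. We write $\log$ for $\log_2$, $f(X)=\sum_{i\in X}f_i$, and $a^+=\max(a,0)$.

Let $(x^*,y^*)$ be an optimal solution, of value $\Lambda$, of the relaxation
$$\begin{aligned}\min\ &\sum_i f_iy_i+\sum_{i,j}c_{ij}x_{ij}\\ &\sum_i x_{ij}\ge1&&\forall j\in C,\\ &y_i\ge x_{ij}\ge0&&\forall i\in F,\ j\in C.\end{aligned}$$
Put $\rho_j=\min_i(c_{ij}+f_i)$ and $\rho=\max_j\rho_j$. Since $\Lambda\ge\sum_i x^*_{ij}(c_{ij}+f_i)\ge\rho_j$, we have $\rho\le\Lambda\le n\rho$. If $\rho=0$, every client can be served for free, so we assume $\rho>0$. Until Section 7, we also assume that all costs are integers between $0$ and $n^{O(1)}$. In particular, $\Lambda\ge1$.

Let $\mu=\min(m,n)$ and $M=\max(m,n)$. We call the $\mu$ nodes of the smaller side *machines*, and one of them the *leader*. Exchanging identifiers lets the nodes learn $m$ and $n$ and number each side consecutively. We use Lenzen's theorem [21]: in a clique on $\mu$ nodes, words can be routed deterministically in $O(1)$ rounds if every node is the source and the destination of $O(\mu)$ of them.

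**Lemma 3.1.** *Each of the following takes $O(1)$ rounds:*

*(a) any exchange in which each machine sends and receives $O(M)$ words;*

*(b) making $O(M)$ words held by machines known to all machines;*

*(c) giving every node a host machine that knows its costs, with $O(M/\mu)$ nodes per host.*

*Proof.* Form $G=\lfloor M/\mu\rfloor$ disjoint groups of $\mu$ nodes on the larger side. Each group simulates a clique on the machines: the word from machine $a$ to machine $b$ travels through member $a+b \bmod \mu$. For each pair $(a,b)$, divide its words evenly among the $G$ cliques. In each clique, a machine then sends and receives $O(M/G+\mu)=O(\mu)$ words, so Lenzen's theorem gives (a).

For (b), collect the words at the leader, deal them out evenly, and let every machine send its share to all machines. For (c), each machine hosts itself and at most $\lceil M/\mu\rceil$ nodes of the larger side. It sends each of its $M$ connection costs to the host of the other endpoint. The opening costs are made known to all machines. □

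## 4. ALGORITHM

The algorithm maintains a set $S$ of open facilities. Define
$$d_j(S)=\min\Big\{\rho_j,\ \min_{i\in S}c_{ij}\Big\},\qquad \Phi(S)=\sum_j d_j(S),\qquad g_i(S)=\sum_j\big(d_j(S)-c_{ij}\big)^+ .$$
By Lemma 3.1, all machines can learn $S$ and all these values in $O(1)$ rounds after any change of $S$.

These quantities have a covering interpretation. A *point* is a pair $(j,z)$ of a client $j$ and an integer $0\le z<\rho_j$. Facility $i$ *covers* it if $c_{ij}\le z$. Then $\Phi(S)$ counts the points that $S$ leaves uncovered, and the *gain* $g_i(S)$ counts those among them that $i$ covers. Gains can only decrease as $S$ grows. We call $S$ *$\tau$-bounded* if $g_i(S)\le\tau f_i$ for all $i$.

Our building block is a *ramp*. It opens facilities whose gain appears to exceed $\theta f_i$, with probabilities that grow by a factor $\gamma>1$ per step up to *caps* $q_i\le1$. Gains are judged by a randomized *test*, which we specify wherever a ramp is used. The steps of a ramp are not communication rounds; we will simulate many of them at once.

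**Algorithm 1** $\mathrm{Ramp}(P,\theta,q,\gamma,T)$

1. Set $A:=P$.
2. For $t=0,\dots,T$:
   - test each $i\in A$ with fresh randomness, and remove it from $A$ if it fails;
   - add each $i\in A$ to $S$ independently with probability $q_i\gamma^{t-T}$.

Let $B\le n$ be a power of two that exceeds a sufficiently large constant. The procedure Reduce turns a $B\theta$-bounded set into a $\theta$-bounded one. Let $U$ be the set of points that are uncovered when it starts, and let $\phi=|U|$. If $\phi=0$, there is nothing to do. Otherwise put $u=\phi/(\theta m)$. The quantities $U,\phi,u$ stay fixed during the procedure.

Facility $i$ is *cheap* if $f_i<B^5u$, and *heavy* if currently $g_i(S)>\theta f_i$. A facility that is not cheap has *class* $h=\lfloor\log(f_i/u)\rfloor\ge5\log B$. A heavy facility has $f_i<\phi/\theta=mu$, so only classes $h\le\log m$ matter.

A *sweep* runs one ramp for each such class $h$, in increasing order, with threshold $\theta$, growth $\gamma=2$ and length $T=h$. The participants are the facilities of class $h$ that were heavy when the sweep began. Each step of ramp $h$ has its own sample of
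$$N_h=\lceil 24hm/2^h\rceil$$
independent uniform points of $U$, shared by all participants. Put $\lambda_i=N_h\theta f_i/\phi$. Facility $i$ passes the test if it covers at least $\lambda_i/2$ currently uncovered points of this sample, counted with multiplicity.

To carry out a sweep, the leader draws and announces all samples, and the hosts toss all opening coins in advance. For each participant $i$ with at least one successful coin, its host prepares a *report*. If $i$ has class $h$, the report contains $i$, its coins, and the sample points of all ramps $h'\ge h$ that $i$ covers. The leader collects the reports and replays the sweep.

**Algorithm 2** $\mathrm{Reduce}(\theta)$, one attempt

1. Run a sweep with cap $2^{-h/2}$ for class $h$.
2. Run a sweep with all caps equal to 1.
3. Open all facilities that are still heavy.
4. The attempt *fails*, and $S$ is restored, as soon as the reports of a sweep exceed $m$ words or the non-cheap facilities opened cost more than $B\phi/\theta$.

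The main algorithm lowers the threshold by a factor $B$ in each *level*.

**Algorithm 3** Facility location

1. Set $S:=\emptyset$ and $\tau:=n$.
2. While $\tau\ge B^3$, perform the following level:
   - in Section 6 only, run $\mathrm{Refine}(\tau)$;
   - attempt $\mathrm{Reduce}(\tau/B)$ until it succeeds;
   - set $\tau:=\tau/B$.
3. Every client $j$ with no $i\in S$ satisfying $c_{ij}\le\rho_j$ opens a facility that attains $\rho_j$. Every client connects to its nearest open facility.

We allow $\kappa\lceil\log_Bn\rceil$ attempts in total, for a large constant $\kappa$. If they are used up, the algorithm jumps to Line 3.

## 5. ANALYSIS

We first relate the gains to the linear program. For $V\subseteq F$, let $v(V)=\sum_{i\in V}f_iy_i^*$.

**Lemma 5.1.** *The empty set is $n$-bounded, and Line 3 of Algorithm 3 produces a solution of cost at most $f(S)+\Phi(S)$. Moreover, let $S$ be $\tau$-bounded, let $\theta\ge1$, and suppose that $g_i(S)\le\theta f_i$ for all $i\notin V$. Then*
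$$\Phi(S)\le\theta\Lambda+\tau\,v(V).\tag{1}$$
*In particular, a $\tau$-bounded set with $\tau\ge1$ has $\Phi(S)\le\tau\Lambda$.*

*Proof.* The first claim follows from $\rho_j-c_{ij}\le f_i$. In Line 3, client $j$ pays at most $d_j(S)$, including the cost of any facility it opens. For (1), the LP constraints give
$$d_j(S)\le\sum_i x^*_{ij}d_j(S)\le\sum_i x^*_{ij}c_{ij}+\sum_i y_i^*\big(d_j(S)-c_{ij}\big)^+ .$$
Summing over $j$ yields $\Phi(S)\le\sum_{i,j}c_{ij}x^*_{ij}+\sum_iy_i^*g_i(S)$, and (1) follows. □

The next lemma shows that a random step can leave large gains behind only if it makes much progress in expectation.

**Lemma 5.2.** *Fix $S$, and let $X$ contain each facility $i$ independently with probability $p_i$. Then*
$$E\Big[\sum_i p_i\,g_i(S\cup X)\Big]\le E\big[\Phi(S)-\Phi(S\cup X)\big].$$

*Proof.* Consider a point left uncovered by $S$. Let $\sigma=\sum p_i$ and $\pi=\prod(1-p_i)$, both taken over the facilities that cover it. The point contributes $\sigma\pi$ to the left side and $1-\pi$ to the right side. The claim follows from $\pi(1+\sigma)\le\prod(1-p_i)(1+p_i)\le1$. □

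Given a *gap* $\beta\ge1$, we say that a test *errs* if $i$ fails although $g_i(S)>\theta f_i$, or passes although $g_i(S)<\theta f_i/\beta$.

**Lemma 5.3.** *Suppose that each test of $i$ in a ramp errs with probability at most $\delta_i$, conditioned on all earlier steps. Let $\Delta\Phi$ be the decrease of $\Phi$ during the ramp, and let $A$ be its final set. Then the expected opening cost and $E[\sum_{i\in A}q_if_i]$ are both at most*
$$\frac{\beta\gamma}{\theta}E[\Delta\Phi]+\sum_{i\in P}\big(\gamma^{-T}q_i+T\delta_i\big)f_i .$$

*Proof.* Let $A_t$ and $S_t$ be the values of $A$ and $S$ just before the coins of step $t$ are used, and let $p_{it}=q_i\gamma^{t-T}$. Both quantities are at most $E[\sum_{t=0}^T\sum_{i\in A_t}p_{it}f_i]$.

Step 0 contributes at most $\sum_i\gamma^{-T}q_if_i$. For $t\ge1$, a facility $i\in A_t$ either has an erring test in step $t$ or satisfies $f_i\le\beta g_i(S_t)/\theta$. The first case contributes at most $T\sum_i\delta_if_i$ in total. For the second, we use $A_t\subseteq A_{t-1}$ and then Lemma 5.2, conditioned on $S_{t-1}$ and $A_{t-1}$:
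$$E\sum_{i\in A_t}p_{it}g_i(S_t)\le\gamma\,E\sum_{i\in A_{t-1}}p_{i,t-1}g_i(S_t)\le\gamma\,E[\Phi(S_{t-1})-\Phi(S_t)].$$
Summing over $t$ completes the proof. □

We now turn to Reduce. All expectations refer to Lines 1–3 run to completion, without the interruptions of Line 4.

**Lemma 5.4.** *Consider a sweep with caps $q_i$, and let $H$ be the set of non-cheap facilities that are heavy after it. Conditioned on the state before the sweep, its expected opening cost and $E[\sum_{i\in H}q_if_i]$ are both at most $12\phi/\theta$.*

*Proof.* For $i$ of class $h$ we have $\lambda_i=N_hf_i/(um)\ge24h$. The count in its test is binomial with mean $\lambda_i\,g_i(S)/(\theta f_i)$. With gap $\beta=4$, Chernoff bounds limit the probabilities of the two kinds of error to $e^{-\lambda_i/8}$ and $e^{-\lambda_i/12}$. We may thus take $\delta_i=e^{-2h}$.

A facility in $H$ was heavy throughout the sweep. Hence it belongs to the final set of its ramp unless one of its $h+1$ tests erred. We apply Lemma 5.3 to every ramp and add the contribution of these errors. Since $\Phi$ decreases by at most $\phi$ in total, both quantities are at most
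$$\frac{8\phi}{\theta}+\sum_i\big(2^{-h}+(2h+1)e^{-2h}\big)f_i,$$
where the sum ranges over the participants and $h$ is the class of $i$. As $f_i<2^{h+1}u$, every term of the sum is at most $4u$. Finally, $4mu=4\phi/\theta$. □

**Lemma 5.5.** *If $S$ is $B\theta$-bounded, an attempt of $\mathrm{Reduce}(\theta)$ takes $O(1)$ rounds and fails with probability $O(1/B)$. After a successful attempt, $S$ is $\theta$-bounded.*

*Proof.* Since $N_h\le25hm/2^h$, the samples of a sweep contain $\sum_h(h+1)N_h=O(m)$ points. They can therefore be announced in $O(1)$ rounds. The machines add up the lengths of the reports and, if the total is at most $m$, send them to the leader.

The reports suffice to replay the sweep. A facility without a successful coin is never opened and affects no other facility. For a test in ramp $h$, the leader must know which points of the current sample are already covered. It knows the values $d_j$ from the start of the sweep. Every facility opened since then has class at most $h$, so its report lists the points of this sample that it covers. Thus an attempt takes $O(1)$ rounds, and Line 3 makes $S$ $\theta$-bounded.

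By Lemma 5.4, each of Lines 1–3 spends at most $12\phi/\theta$ on non-cheap facilities in expectation. By Markov's inequality, the cost limit is exceeded with probability at most $36/B$.

It remains to bound the reports. A facility $i$ of class $h$ covers a uniform point of $U$ with probability at most $B\theta f_i/\phi<B2^{h+1}/m$. Independently of its coins, its report has expected length
$$O\Big(1+\sum_{h'\ge h}(h'+1)N_{h'}\frac{B2^{h+1}}m\Big)=O(Bh^2)=O\big(2^{h/2}/B\big).$$
The last step uses $h^2=O(2^{h/10})$ and $B^2\le2^{2h/5}$.

In the first sweep, $i$ has a successful coin with probability at most $2\cdot2^{-h/2}$, so the expected total length is $O(m/B)$. The participants of the second sweep form the set $H$ of the first. Since $2^{h/2}\le2^{-h/2}f_i/u$, Lemma 5.4 bounds the expected total length of their reports by
$$O\Big(\frac1{Bu}\Big)\,E\Big[\sum_{i\in H}2^{-h/2}f_i\Big]=O\Big(\frac{\phi}{Bu\theta}\Big)=O(m/B).$$
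Markov's inequality completes the proof. □

The following lemma holds with or without Refine, which only adds facilities to $S$.

**Lemma 5.6.** *Algorithm 3 has at most $\log_Bn$ levels, each starting from a $\tau$-bounded set. With high probability it does not run out of attempts. If all levels are completed, the cost of the facilities opened as cheap ones, plus the final value of $\Phi$, is at most $(B^6+B^3)\Lambda$.*

*Proof.* Boundedness follows by induction from Lemmas 5.1 and 5.5. Let $L=\lceil\log_Bn\rceil$. Whatever happened before, an attempt fails with probability at most $B^{-1/2}$. Running out requires at least $\kappa L/2$ failures among $\kappa L$ attempts. For $B\ge256$, this has probability at most $2^{\kappa L}B^{-\kappa L/4}\le n^{-\kappa/8}$.

In every attempt, $\phi\le\tau\Lambda=B\theta\Lambda$. A cheap facility therefore costs less than $B^6\Lambda/m$, and there are only $m$ facilities altogether. At the end, $S$ is $B^3$-bounded, so $\Phi(S)\le B^3\Lambda$. □

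**Theorem 5.7.** *Let $B$ be a power of two with $\log n\le B\le n$. For polynomially bounded integer costs, Algorithm 3 without Refine takes $O(\log_Bn)$ rounds and w.h.p. returns a solution of cost at most $2B^6\Lambda$.*

*Proof.* The running time follows from Lemma 5.5 and the limit on attempts. Each level spends at most $B\phi/\theta\le B^2\Lambda$ on non-cheap facilities. By Lemmas 5.1 and 5.6, the total cost is at most $(B^2\log n+B^6+B^3)\Lambda\le2B^6\Lambda$. □

## 6. RANDOMIZED REWEIGHTING

To reach the ratio of the sequential greedy algorithm, we must avoid paying $B^2\Lambda$ in every level. The procedure Refine does most of the work of a level at nearly the greedy price and leaves little for Reduce. In this section we assume $\mu\ge n^{1/4}$. Let $B$ be the largest power of two not exceeding $\log^{1/13}n$, and put
$$\gamma=1+\tfrac1B,\quad R=2^{B^5},\quad J=\lfloor\log_\gamma B^3\rfloor,\quad T=\lceil\log_\gamma R^3\rceil,\quad N=\lceil\log^2n\rceil .$$
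Thus $J=O(B\log B)$ and $T=O(B^6)$. The number $R$ exceeds every fixed power of $\log n$, but $R=n^{o(1)}$.

Each facility has a *weight* $q_i\le1$, which is known to all machines and is kept from level to level. Initially $q_i=2^{-\lceil\log(1+f(F))\rceil}$. The total $Q=\sum_iq_if_i$ is therefore initially at most $1\le\Lambda$.

**Algorithm 4** $\mathrm{Refine}(\tau)$

1. The leader draws $n$ independent sets, each containing every facility $i$ independently with probability $q_i/R^3$. It adds the cheapest of them to $S$. Call the result $S_0$.
2. Run $N$ independent *trials*, each on its own copy of $S_0$. A trial executes $\mathrm{Ramp}(F,\theta_s,q,\gamma,T)$ for $s=1,\dots,J$, where $\theta_s=\tau\gamma^{-s}$. Let $S_s$ be its open set after ramp $s$, and let $V$ be the union of the final sets $A$ of its ramps.
3. For each trial, compute
$$K=f(S_J\setminus S_0),\qquad W=\sum_{i\in V}q_if_i,\qquad Y=\sum_{s=1}^J\frac{\Phi(S_{s-1})-\Phi(S_s)}{\theta_s}.$$
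4. Adopt a trial that minimizes $Z=K+W/B-\gamma^3Y$. Set $S:=S_J$, and set $q_i:=\min\{1,Rq_i\}$ for all $i\in V$.

Note that $\theta_s\ge\tau/B^3\ge1$ for $0\le s\le J$, and $\theta_J\le2\tau/B^3$.

The test is as follows. A facility with $g_i(S_0)=0$ fails. Any other facility draws $N$ independent uniform points from the $g_i(S_0)$ points that it covers and that $S_0$ leaves uncovered. It estimates its gain as $g_i(S_0)$ times the fraction of these points that are still uncovered. It passes if the estimate is at least $(1-\frac1{4B})\theta_sf_i$.

We first analyze the quality of this procedure and then show how to implement it.

**Lemma 6.1.** *With high probability, the following hold in every level: Line 1 of Refine costs at most $\Lambda/B$, no test of Refine errs with respect to the gap $\beta=\gamma$, and the adopted trial has $Z\le\Lambda/B$.*

*Proof.* We show inductively that also $Q\le R^2\Lambda$ at the start of each level. Assume this for the current level. Each set in Line 1 costs at most $2Q/R^3\le\Lambda/B$ with probability at least $1/2$. The cheapest one therefore does so with probability at least $1-2^{-n}$.

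Since $1/\gamma\le1-\frac1{2B}$, a test errs only if its estimate is off by at least
$$\frac{\theta_sf_i}{4B}\ge\frac{g_i(S_0)}{4B^4}.$$
By Hoeffding's inequality, this has probability at most $\delta=2e^{-N/(8B^8)}=n^{-\omega(1)}$. A union bound covers all tests.

Apply Lemma 5.3 to the $J$ ramps of a trial. The additive term of each ramp is at most $Q/R^3+T\delta f(F)\le2\Lambda/R$. Thus $E[K]$ and $E[W]$ are both at most $\gamma^2E[Y]+2J\Lambda/R$, and
$$E[Z]\le2\gamma J\Lambda/R\le\Lambda/(2B).$$
Moreover, we always have $Y\le\Phi(S_0)/\theta_J\le B^3\Lambda$, so $Z+2B^3\Lambda\ge0$. Markov's inequality for this variable gives
$$\Pr[Z>\Lambda/B]\le\frac{2B^3+1/(2B)}{2B^3+1/B}=1-\frac1{4B^4+2}.$$
Hence the best of the $N$ trials has $Z\le\Lambda/B$ with probability $1-n^{-\omega(1)}$.

For such a trial, $W\le B\gamma^3Y+\Lambda\le3B^4\Lambda$, so $Q$ grows by at most $3RB^4\Lambda$. Over at most $\log n$ levels, $Q$ stays below $(1+3RB^4\log n)\Lambda\le R^2\Lambda$. This completes the induction. □

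We charge the opening costs to the potential
$$\Psi(S)=\int_0^{\Phi(S)}\min\{1,\Lambda/z\}\,dz .$$
Since $\Phi(\emptyset)\le n\Lambda$, we have $\Psi(\emptyset)\le(1+\ln n)\Lambda$. For $\theta\ge1$, the integrand is at least $1/\theta$ whenever $z\le\theta\Lambda$. Consequently, if $S\subseteq S'$ and $\Phi(S)\le\theta\Lambda+b$ with $b\ge0$, then
$$\frac{\Phi(S)-\Phi(S')}{\theta}\le\Psi(S)-\Psi(S')+\frac b\theta .\tag{2}$$

**Lemma 6.2.** *Suppose that the events of Lemma 6.1 hold, and let $S_s$ and $V$ refer to the adopted trial of a level. Apart from the facilities that Reduce opens as cheap ones, this level costs at most*
$$\gamma^4\big(\Psi(S_0)-\Psi(S_J)\big)+5B^4v(V)+4\Lambda/B .$$

*Proof.* Write $v=v(V)$. A facility $i\notin V$ failed a test in every ramp. As no test erred, $g_i(S_s)\le\theta_sf_i$ for $1\le s\le J$. This also holds for $s=0$, because $S_0$ is $\tau$-bounded. By (1),
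$$\Phi(S_s)\le\theta_s\Lambda+\tau v\qquad(0\le s\le J).\tag{3}$$
Apply (2) to each pair $S_{s-1}\subseteq S_s$ with threshold $\theta_{s-1}=\gamma\theta_s$. This gives
$$Y\le\gamma\big(\Psi(S_0)-\Psi(S_J)\big)+v\sum_{s=1}^J\gamma^s\le\gamma\big(\Psi(S_0)-\Psi(S_J)\big)+2B^4v .$$
From $Z\le\Lambda/B$ and $\gamma^3\le2$ we obtain
$$K\le\gamma^4\big(\Psi(S_0)-\Psi(S_J)\big)+4B^4v+\Lambda/B.$$
The successful attempt of $\mathrm{Reduce}(\tau/B)$ spends at most $B^2\Phi(S_J)/\tau$ on non-cheap facilities. By (3), this is at most $2\Lambda/B+B^2v$. Line 1 of Refine adds at most $\Lambda/B$. □

To implement the trials, we let each host collect all the information on which its nodes depend. The following lemma adapts the bin technique of [6] to our unbalanced network.

**Lemma 6.3.** *Consider a directed graph on $F\cup C$ in which each node has a record of at most $D\ge2$ words. The record names the node and its out-neighbors and is known to its host. If $((r+1)D^2)^{r+2}\le\mu$, then in $O(1)$ rounds the host of every node can learn all records within distance $r$ of that node.*

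*Proof.* Let $p=(r+1)D$, $G=D^{r+2}$ and $w=p^{r+1}G$. By assumption, $pw\le\mu$. The records within distance $r$ of a node fill at most $G$ words. Partition the nodes evenly into $p$ *bins* and, separately, into $G$ *groups*. A group has at most $3M/G$ nodes. The records of a bin, each padded to $D$ words, fill at most $3M/(r+1)$ words.

To each pair consisting of a group and a sequence of $r+1$ bins, assign its own machine, called a *worker*. There are $w$ workers, and each needs the at most $3M$ words of its bins. To deliver them, spread each bin evenly over $w$ machines, using different machines for different bins. These machines forward their shares to the at most $w$ workers that need them. Every machine sends and receives $O(M)$ words.

For each node of its group, a worker finds the records reachable from that node by paths of length at most $r$ inside its bins. It sends them to the host of the node, which takes at most $(3M/G)\cdot G=3M$ words in total. A host receives at most $p^{r+1}G\le\mu$ words per hosted node, hence $O(M)$ words. Every path of length at most $r$ lies inside some sequence of $r+1$ bins, so no record is missed. Lemma 3.1 applies to all these exchanges. □

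**Lemma 6.4.** *Refine can be implemented in $O(1)$ rounds, except on an event of probability $n^{-\omega(1)}$ that the machines detect.*

*Proof.* Line 1 is local to the leader. Call a point *overloaded* if the facilities covering it have total weight more than $R^4$. A set drawn in Line 1 leaves such a point uncovered with probability at most $e^{-R}$. There are $n$ sets and $n^{O(1)}$ points. So, with probability $1-n^{-\omega(1)}$, the set $S_0$ covers all overloaded points.

The hosts now draw all opening coins and test points of all trials in advance. This is possible because their distributions depend only on $S_0$ and $q$. A facility is *marked* if at least one of its coins is successful, and the marks are announced to all machines. Facilities are marked independently, each with probability at most $NJ(T+1)q_i\le Rq_i$.

The record of facility $i$ contains $f_i$, $g_i(S_0)$, its coins and its test points, and so has polylogarithmic length. Its out-neighbors are the clients of these points. The record of client $j$ contains $d_j(S_0)$ and the pairs $(i,c_{ij})$ for all marked $i$ with $c_{ij}<d_j(S_0)$. These facilities are its out-neighbors.

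All facilities with $c_{ij}<d_j(S_0)$ cover the point $(j,d_j(S_0)-1)$, which $S_0$ leaves uncovered. Their total weight is thus at most $R^4$. By a Chernoff bound, at most $2R^5$ of them are marked, except with probability $e^{-R^5/3}$. Hence all records have at most $D=R^6$ words with probability $1-n^{-\omega(1)}$. The machines check this, and jump to Line 3 of Algorithm 3 if it is violated.

A test point $(j,z)$ is covered during a trial exactly when an out-neighbor $i$ of $j$ with $c_{ij}\le z$ has been opened in that trial. By induction, the state of a facility after $t$ steps of a trial is determined by the records within distance $2t$. The radius $r=2J(T+1)+1=O(B^7\log B)$ therefore determines the entire history of every facility and of every value $d_j$. Since
$$(r+2)\log\big((r+1)D^2\big)=O(B^{12}\log B)=o(\log n)$$
and $\mu\ge n^{1/4}$, Lemma 6.3 lets the hosts compute all these histories.

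Finally, $K$, $W$ and $\Phi(S_1),\dots,\Phi(S_J)$ are sums of values known to the hosts. Over all trials there are $N(J+2)\le\mu$ such sums. Each is computed by its own machine and announced. The machines then select the trial and announce its sets $S_J$ and $V$. □

**Theorem 6.5.** *If $\min(m,n)\ge n^{1/4}$ and the costs are polynomially bounded integers, Algorithm 3 with Refine takes $O(\log n/\log\log n)$ rounds. With high probability, it returns a solution of cost at most $(\ln n+O(\log^{12/13}n))\Lambda$.*

*Proof.* By Lemmas 5.5 and 6.4, the algorithm takes $O(\log_Bn)=O(\log n/\log\log n)$ rounds. With high probability, the events of Lemmas 5.6, 6.1 and 6.4 all hold.

A facility belongs to the adopted set $V$ in only $O(\log n/B^5)$ levels. Indeed, its weight starts at $n^{-O(1)}$ and is multiplied by $R=2^{B^5}$ each time, until it reaches 1. If it then belongs to $V$ once more, the last step of a ramp opens it with probability 1. In all later levels it has gain zero and fails every test. Hence the values $v(V)$ of all levels sum to $O(\log n/B^5)\Lambda$.

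The decreases of $\Psi$ sum to at most $(1+\ln n)\Lambda$. By Lemmas 5.1, 5.6 and 6.2, the ratio of the total cost to $\Lambda$ is at most
$$\gamma^4(1+\ln n)+5B^4\cdot O\Big(\frac{\log n}{B^5}\Big)+\frac{4\log n}{B}+B^6+B^3=\ln n+O\Big(\frac{\log n}B\Big).$$
The theorem follows from $B=\Theta(\log^{1/13}n)$. □

## 7. ARBITRARY INSTANCES

Two assumptions remain to be removed: that there are enough machines, and that the costs are small integers. If there are very few facilities, element sampling in the style of [15] lets the leader run the greedy algorithm itself.

**Lemma 7.1.** *If $n\ge m^4$ and the costs are polynomially bounded integers, a solution of cost at most $(\ln n+O(1))\Lambda$ can be found w.h.p. in $O(1)$ rounds.*

*Proof.* Let $\varepsilon=n^{-1/20}$. Starting from $\tau=n$, each of 20 phases turns a $\tau$-bounded set $S_0$ into a $\theta$-bounded one, where $\theta=\varepsilon\tau\ge1$.

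In a phase, facilities with $g_i(S_0)=0$ are ignored. Every other facility draws $\sigma=\lfloor n/m^2\rfloor\ge\lfloor\sqrt n\rfloor$ independent uniform points among those it covers and $S_0$ leaves uncovered. The leader collects these points and all connection costs of their clients, which are $O(m^2\sigma)=O(n)$ words. It can then form an estimate $\hat g_i(S)$, as in Section 6, for every $S\supseteq S_0$. By Hoeffding's inequality and a union bound, all estimates have error at most $\varepsilon^2g_i(S_0)\le\varepsilon\theta f_i$, except with probability
$$2m\,2^m e^{-2\sigma\varepsilon^4}=e^{-\Omega(n^{3/10})}.$$

The leader repeatedly opens a facility that maximizes $\hat g_i(S)/f_i$, as long as this maximum exceeds $(1-\varepsilon)\theta$. When it stops, $S$ is $\theta$-bounded. Consider one opening, and write the maximum as $(1-\varepsilon)\theta'$, so that $\theta'>\theta$. The current set is $\theta'$-bounded, and the chosen facility has $g_i(S)\ge(1-2\varepsilon)\theta'f_i$. By Lemma 5.1 and (2), opening it decreases $\Psi$ by at least $(1-2\varepsilon)f_i$.

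All phases together therefore cost at most $(1+\ln n)\Lambda/(1-2\varepsilon)$. The final set is 1-bounded, so Line 3 of Algorithm 3 adds at most $\Lambda$. □

We can now prove the main result.

**Theorem 7.2.** *Consider non-metric facility location on a complete bipartite network with $n$ clients, $m\le n^{O(1)}$ facilities and messages of $O(\log n)$ bits, where every cost fits into a message. For every integer $k\ge1$, there is a randomized algorithm with polynomial local computation that takes $O(k)$ rounds and w.h.p. returns a solution of cost at most*
$$\max\left\{\ln n+O(\log^{12/13}n),\ \min(m,n)^{1/k}\right\}\cdot\Lambda .$$
*The hidden constants do not depend on $k$.*

*Proof.* The nodes compute $\rho$ in $O(1)$ rounds. They truncate every cost at $3n^2\rho$ and round it up to a multiple of $\rho/(n(m+n))$. In this unit, all costs are polynomially bounded integers. An optimal LP solution may be chosen with $y_i\le1$ and $\sum_ix_{ij}=1$, so the new LP value is at most $\Lambda+\rho/n\le(1+1/n)\Lambda$. A solution within a factor $n$ of this value costs less than $3n^2\rho$. It therefore uses no truncated cost, and its original cost is at most its new cost. All ratios below are at most $n$, so the rounding loses only a factor $1+1/n$.

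If $n\ge m^4$, we use Lemma 7.1. Otherwise $\mu\ge n^{1/4}$, and we let $B$ be the largest power of two not exceeding $n^{1/(28k)}$.

If $B\ge\log n$, Theorem 5.7 takes $O(\log_Bn)=O(k)$ rounds and gives the ratio
$$2B^6(1+1/n)\le B^7\le n^{1/(4k)}\le\mu^{1/k}.$$
If $B<\log n$, then $n^{1/(28k)}<2\log n$, which means that $k=\Omega(\log n/\log\log n)$. In this case Theorem 6.5 gives the claim. □

## 8. COVERING PROBLEMS

Weighted set cover is the special case in which all connection costs are $0$ or $\infty$. Weighted dominating set is in turn a set cover instance with one set and one element per vertex. In the *congested clique*, the $n$ vertices know their own weights and incident edges, and every pair exchanges $O(\log n)$ bits per round. Each vertex can then play one facility and one client, and Theorem 7.2 gives the following.

**Corollary 8.1.** *In the congested clique, with weights that fit into a message, minimum weight dominating set can be approximated w.h.p. within $\max\{(1+o(1))\ln n,\ n^{1/k}\}$ in $O(k)$ rounds. In particular, the ratio $(1+o(1))\ln n$ is reached in $O(\log n/\log\log n)$ rounds.*

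## 9. CONCLUSIONS

In the complete bipartite model of [22], non-metric facility location can be approximated essentially as well as by the sequential greedy algorithm in a sublogarithmic number of rounds. With fewer rounds, the ratio degrades to $\min(m,n)^{1/k}$ in $O(k)$ rounds.

We have not shown that this trade-off is optimal. Lower bounds are likely to be difficult, since in the congested clique they are tied to open problems in circuit complexity [12]. It would be interesting to know whether the same bounds can be achieved deterministically, or when every node must send the same message to all its neighbors. It is also open whether $n$ can be replaced by the largest number of clients that a single facility can serve.
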